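\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\loss}{\operatorname{loss}}

\title{How Much Can a Two-Stage Model\\ Both Explain and Reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage model is a collection of shortlisting rules, any of which may be combined with any preference. Freer and Nosratabadi (2024) find that the prominent models reveal very few comparisons, and argue that other first stages can do better. We study how much better, in the worst case over data sets, when explanatory power must be preserved. Suppose choices among $n$ alternatives are observed on at most $m$ menus, fixed in advance, each of size at most $k$, and let $\kappa=\min\{k,\log_2m\}\ge2$. Every model that explains all behavior common to limited attention and the rational shortlist method leaves at least $\lfloor n^2/(36\kappa^2)\rfloor$ pairs unranked on some data set that it rationalizes. If $m$ exceeds a fixed power of $n$ and $\kappa\le n/\log_2^4n$, this bound is attained up to a constant factor, on suitable menus, by a model that rationalizes \emph{every} data set. On complete data, a model that rationalizes everything can always rank all but $O(\log^2n)$ pairs, though it cannot always rank all of them. The positive results are asymptotic existence results.
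\end{abstract}

\section{Introduction}

A model of bounded rationality is asked to do two things. It should explain choices that rational choice cannot, and it should let an observer learn what the decision maker (DM) prefers. The two demands appear to conflict. A model that explains more has more ways of explaining a given data set, and a comparison is revealed only if all these explanations agree on it.

Freer and Nosratabadi (2024) study this conflict for two-stage models, in which DM draws up a shortlist and picks her favorite item on it. They define a model to be an arbitrary collection of shortlisting rules, or \emph{filters}, and measure its welfare-relevance by the share of comparisons it reveals. In their experimental data this share is at most 2\% for limited attention (LA), limited consideration (LC), the rational shortlist method (RSM) and its transitive version (TRSM). Requiring DM to consider at least two alternatives raises it to about 20\%. They conclude that poor identification comes from the usual formulations of the first stage, and is not inherent in two-stage choice.

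Their definition makes it possible to ask how far this program can go, by optimizing over \emph{all} collections of filters. The question is trivial unless explanatory power is held fixed, since rational choice is itself a two-stage model. The floor of two alternatives also gives up explanatory power, because it excludes cycles in binary choice. We call a model \emph{broad} if it explains every choice function that both LA and RSM explain. LA, LC and RSM are broad. We call a model \emph{universal} if it explains every choice function. The \emph{loss} of a model on a collection of menus is the largest number of pairs it leaves unranked on a data set that it rationalizes.

Our first result is a lower bound that no formulation of the first stage can avoid. Suppose there are $n$ alternatives, and the observer fixes in advance at most $m\ge4$ menus of size at most $k$. Put $\kappa=\min\{k,\log_2m\}$. Then every broad model has loss at least $\lfloor n^2/(36\kappa^2)\rfloor$. Part of the identification problem is therefore inherent. For example, guaranteeing that at most $n$ pairs remain unranked takes $2^{\Omega(\sqrt n)}$ menus, while rational choice ranks all pairs from $\binom n2$ menus.

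Our second result shows that this bound is sharp up to a constant factor, provided that $m$ exceeds a fixed power of $n$ and $\kappa\le n/\log_2^4n$. On suitable menus, the bound is attained by a \emph{universal} model. In this range, once a model must explain the behavior common to LA and RSM, explaining everything else costs only a constant factor. The situation is different for TRSM. For any fixed $\delta>0$, a model that explains all TRSM behavior can have loss $O(n^\delta)$ on menus of bounded size.

Finally, we consider complete data. The model that allows all filters is universal and reveals nothing. We show that another universal model, which treats the alternatives symmetrically and contains rational choice, reveals all but $O(\log^2n)$ of the $\binom n2$ comparisons on every complete data set. Zero loss is impossible for any model that explains TRSM.

The models behind our positive results are built for the given menus by a probabilistic argument, and the constants are large. They locate the limit of what the framework permits, and we do not offer them as descriptions of how people shortlist.

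The closest earlier work concerns particular models. Masatlioglu et al.\ (2012) note that an attention floor of two identifies preferences from binary menus, and Freer and Nosratabadi (2022) develop attention floors for incomplete data. De Clippel and Rozen (2021) test behavioral models on such data. Akg\"un and Gerasimou (2026) document empirically a trade-off between fit and identification for shortlisting and limited attention. Dardanoni et al.\ (2020) point to the rich individual data that such models require, and our lower bound quantifies this requirement for all broad models at once. We know of no earlier bound that is optimized over all collections of filters with a given explanatory power.

Our proofs borrow ideas from several places. Fox, Keevash and Sudakov (2010) show that a digraph with no cycle of length at most $r$ can be made acyclic by deleting $O(n^2/r^2)$ arcs. Our lower bound realizes their extremal example by choice behavior, and our upper bound extends their expansion argument to a counting statement. The construction of the models uses random binning (Kuznetsov and Tsybakov, 1974), bounded time-stamps (Israeli and Li, 1993), and the existence of kernels in bipartite digraphs (Richardson, 1953). We prove the versions that we need.

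Section 2 sets up the framework and Section 3 states the results. Section 4 works through an example with three alternatives, and Section 5 closes with an open question. The Appendix contains the proofs.

\section{Definitions}

Let $X$ be a set of $n\ge3$ alternatives. A \textbf{menu} is a subset of $X$ with at least two elements, and a \textbf{design} $\cB$ is a collection of menus. A \textbf{data set} on $\cB$ is a function $c:\cB\to X$ with $c(B)\in B$. It is \textbf{complete} if $\cB$ contains all menus. We say that $x$ is \textbf{chosen over} $y\ne x$ in $B$ if $c(B)=x$ and $y\in B$. A \textbf{preference} is a strict linear order on $X$. We write $\log$ for $\log_2$.

\paragraph{Two-Stage Models}
We follow Freer and Nosratabadi (2024). A \textbf{filter} $F$ assigns to each menu $B$ a nonempty consideration set $F(B)\subseteq B$. A \textbf{model} $\cF$ is any collection of filters. A filter $F$ and a preference $\succ$ \textbf{generate} $c$ if $c(B)=\max(F(B),\succ)$ for all $B\in\cB$. The model \textbf{rationalizes} $c$ if some $F\in\cF$ and some preference generate it. Note that a model cannot restrict which preference accompanies a filter. A model is \textbf{neutral} if it is closed under relabeling the alternatives.

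\paragraph{Revealed Preferences}
Suppose $\cF$ rationalizes $c$. Then $x$ is \textbf{revealed preferred} to $y$ if $x\succ y$ whenever $F\in\cF$ and $\succ$ generate $c$. A pair is \textbf{unranked} if neither member is revealed preferred to the other.

\begin{defn}
$\loss(\cF,\cB)$ is the maximum number of unranked pairs over the data sets on $\cB$ that $\cF$ rationalizes.
\end{defn}

Thus $1-\loss(\cF,\cB)/\binom n2$ is the density of revealed preferences that the model guarantees for every DM it admits. Adding menus never increases the loss.

\subsection{Prominent Models and Explanatory Power}

\begin{itemize}
\item[--] \textbf{LA} (Masatlioglu et al., 2012): $F(B\setminus\{x\})=F(B)$ whenever $x\notin F(B)$.
\item[--] \textbf{LC} (Lleras et al., 2017): $F(B)\cap B'\subseteq F(B')$ whenever $B'\subseteq B$.
\item[--] \textbf{RSM} (Manzini and Mariotti, 2007): for some acyclic relation $\succ_0$, $F(B)$ is the set of $\succ_0$-maximal elements of $B$.
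\item[--] \textbf{TRSM} (Au and Kawai, 2011): as in RSM, with $\succ_0$ transitive.
\end{itemize}

\begin{defn}
A model \textbf{explains TRSM} if it rationalizes every complete data set that TRSM does. It is \textbf{broad} if it rationalizes every complete data set that both LA and RSM do. It is \textbf{universal} if it rationalizes every complete data set, and hence every data set.
\end{defn}

Universal models are broad. Broad models explain TRSM, since a TRSM filter belongs to both LA and RSM. These conditions concern behavior only, so a broad model need not contain any LA or RSM filter.

\section{The Limits of Welfare-Relevance}

For $m\ge4$ and an integer $2\le k\le n$, an \textbf{$(m,k)$-design} has at most $m$ menus, each of size at most $k$. Throughout,
\[
\kappa=\min\{k,\log m\}.
\]

\subsection{What No Model Can Reveal}

\begin{thm}\label{thm:lower}
If $\cF$ is broad and $\cB$ is an $(m,k)$-design, then
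\[
\loss(\cF,\cB)\ge\left\lfloor\frac{n^2}{36\kappa^2}\right\rfloor .
\]
\end{thm}

The proof arranges about $\kappa$ groups of alternatives in a circle. It finds behavior, consistent with both LA and RSM, in which no group is ever observed to be chosen over its predecessor. Any preference must rank much of some group above much of its predecessor. A filter that explains the behavior therefore never lets these two parts compete on their own. The model also admits a DM who has that filter and ranks both parts last, and for her nothing is learned about how they compare. In particular, the bound holds even if the observer is told the filter.

\subsection{Explaining Everything}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $2\le k\le n$ and $m\ge n^{3200}$, then there are an $(m,k)$-design $\cB$ and a universal model $\cF$ such that
\[
\loss(\cF,\cB)\le C\left(\frac{n^2}{\kappa^2}+\frac{n\log^4n}{\kappa}\right).
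\]
Hence, if also $\kappa\le n/\log^4n$, the least loss over $(m,k)$-designs is $\Theta(n^2/\kappa^2)$, both among broad models and among universal models.
\end{thm}

We have not tried to optimize the exponent of $n$. Taking $m$ large gives the following case.

\begin{cor}
Let $\cB$ contain exactly the menus of size at most $k$, where $2\le k\le n/\log^4n$. The highest density that a broad model can guarantee is $1-\Theta(1/k^2)$. The same holds for universal models.
\end{cor}

The difficulty in Theorem \ref{thm:upper} is that a filter admitted to explain one data set generates many others as the preference varies. All admitted filters that generate the same data set must agree about most of the preference. We arrange this in three steps.

First, every data set on a suitable design has an order under which most higher alternatives are chosen over lower ones in many menus. This is a quantitative relative of the acyclicity of the unambiguous choice relation of Bernheim and Rangel (2009). Second, for each such pair we select some of these menus and let the filter shortlist exactly that pair in them. There is so much freedom in the selection that any change of preference which affects the data leaves a readable record of the reversed pairs. Third, we admit only some of these filters, in such a way that every data set is generated and no record is misleading.

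\subsection{Transitive Shortlists}

Theorem \ref{thm:lower} covers every model that explains as much as LA, LC or RSM. It does not extend to TRSM.

\begin{thm}\label{thm:trsm}
Fix an integer $j\ge1$, and let $\cB$ consist of all menus of size at most $2j+3$. For all sufficiently large $n$, some model $\cF$ that explains TRSM has
\[
\loss(\cF,\cB)\le\big(32j\,n^{11/j}+2\big)^2 .
\]
\end{thm}

Freer and Nosratabadi (2024) single out TRSM as the one model of the four with additional potential for identification. A related separation appears here, and it is exponentially large. The next statement follows from Theorem \ref{thm:lower}, from Theorem \ref{thm:upper} with $\kappa$ a large multiple of $\sqrt n$, and from Theorem \ref{thm:trsm} with $j=23$.

\begin{cor}
As $n\to\infty$, the least number of menus on which some broad model has loss at most $n$ is $2^{\Theta(\sqrt n)}$. If the model need only explain TRSM, polynomially many menus suffice.
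\end{cor}

\subsection{Complete Data}

\begin{thm}\label{thm:complete}
Let $\cB$ contain all menus.
\begin{enumerate}
\item[(i)] There is a neutral universal model $\cF$, containing the identity filter, with $\loss(\cF,\cB)=O(\log^2n)$.
\item[(ii)] Every model that explains TRSM has loss at least $1$.
\end{enumerate}
\end{thm}

The model in part (i) has no testable implications, yet it guarantees density $1-O(\log^2n/n^2)$.

\section{An Illustration}

Three alternatives suffice to see why some loss remains on complete data. Table \ref{tab} shows two data sets with a binary cycle. TRSM generates $c_1$ from the single comparison $z\succ_0x$ and the preference $x\succ y\succ z$. The data set $c_2$ is a relabeling of $c_1$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\{x,y\}$ & $\{y,z\}$ & $\{x,z\}$ & $\{x,y,z\}$\\
\midrule
$c_1$ & $x$ & $y$ & $z$ & $y$\\
$F_1$ & $\{x\}$ & $\{y,z\}$ & $\{x,z\}$ & $\{x,y\}$\\
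\midrule
$c_2$ & $x$ & $y$ & $z$ & $z$\\
$F_2$ & $\{x,y\}$ & $\{y\}$ & $\{x,z\}$ & $\{y,z\}$\\
\midrule
$F_1$ with $y\succ x\succ z$ & $x$ & $y$ & $x$ & $y$\\
$F_2$ with $x\succ y\succ z$ & $x$ & $y$ & $x$ & $y$\\
\bottomrule
\end{tabular}
\caption{Two cycles, the filters that zero loss would force, and the resulting conflict.}\label{tab}
\end{table}

In a model with zero loss, each filter must have every pair as one of its consideration sets. Otherwise DM could rank that pair last, in either order, and make the same choices. Suppose such a filter $F$ generates $c_1$ with $\succ$. Since $z$ is never chosen over $y$, and $x$ is never chosen over $z$, we get $y\succ z\succ x$. Then $F(\{x,y\})=\{x\}$, so the pair $\{x,y\}$ must be the consideration set of the triple. This forces $F=F_1$. In the same way, $c_2$ forces $F_2$. But the last two rows show that $F_1$ and $F_2$ generate one and the same data set from opposite rankings of $x$ and $y$.

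\section{Conclusion}

Reformulating the first stage can improve identification a great deal, and for large $n$ it can do so without giving up any explanatory power. For broad models, the remaining loss is governed by the number and size of the observed menus. In the range of Theorem \ref{thm:upper} its optimal order is $n^2/\min\{k,\log m\}^2$.

The results also bear on how models are evaluated. With many alternatives and rich enough data, a model can pass every subject and reveal nearly every comparison, whatever the subjects do. A high pass rate together with a high density is thus not, by itself, evidence for a model. Corrections for permissiveness, such as the predictive success index that Freer and Nosratabadi also report, are needed.

We have not determined the optimal loss on complete data. It lies between $1$ and $O(\log^2n)$, and we do not know whether it is bounded.

\begin{thebibliography}{99}\small
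\bibitem{ag} Akg\"un, \"O. and G. Gerasimou (2026). Distilling models of bounded-rational choice: A constraint programming approach. arXiv:2607.03962.
\bibitem{ak} Au, P. H. and K. Kawai (2011). Sequentially rationalizable choice with transitive rationales. \emph{Games and Economic Behavior} 73, 608--614.
\bibitem{br} Bernheim, B. D. and A. Rangel (2009). Beyond revealed preference: Choice-theoretic foundations for behavioral welfare economics. \emph{Quarterly Journal of Economics} 124, 51--104.
\bibitem{dm} Dardanoni, V., P. Manzini, M. Mariotti and C. J. Tyson (2020). Inferring cognitive heterogeneity from aggregate choices. \emph{Econometrica} 88, 1269--1296.
\bibitem{dr} De Clippel, G. and K. Rozen (2021). Bounded rationality and limited data sets. \emph{Theoretical Economics} 16, 359--380.
\bibitem{fks} Fox, J., P. Keevash and B. Sudakov (2010). Directed graphs without short cycles. \emph{Combinatorics, Probability and Computing} 19, 285--301.
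\bibitem{fn22} Freer, M. and H. Nosratabadi (2022). Revealed preference analysis under limited attention. arXiv:2208.07659.
\bibitem{fn24} Freer, M. and H. Nosratabadi (2024). On the welfare (ir)relevance of two-stage models. arXiv:2411.08263.
\bibitem{il} Israeli, A. and M. Li (1993). Bounded time-stamps. \emph{Distributed Computing} 6, 205--209.
\bibitem{kt} Kuznetsov, A. V. and B. S. Tsybakov (1974). Coding in a memory with defective cells. \emph{Problemy Peredachi Informatsii} 10(2), 52--60.
\bibitem{ll} Lleras, J. S., Y. Masatlioglu, D. Nakajima and E. Y. Ozbay (2017). When more is less: Limited consideration. \emph{Journal of Economic Theory} 170, 70--85.
\bibitem{mm} Manzini, P. and M. Mariotti (2007). Sequentially rationalizable choice. \emph{American Economic Review} 97, 1824--1839.
\bibitem{mno} Masatlioglu, Y., D. Nakajima and E. Y. Ozbay (2012). Revealed attention. \emph{American Economic Review} 102, 2183--2205.
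\bibitem{ri} Richardson, M. (1953). Solutions of irreflexive relations. \emph{Annals of Mathematics} 58, 573--590.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $r=\lfloor\kappa\rfloor+1\ge3$ and $a=\lfloor n/(2r)\rfloor$. Since $a+1>n/(3\kappa)$, it suffices to find $\lfloor(a+1)^2/4\rfloor$ unranked pairs. We may assume $a\ge1$.

There is a set $U$ of $ra$ alternatives that contains no menu of $\cB$ of size at least $r$. If $\kappa=k$, any $U$ will do. Otherwise $r>\log m$. A uniformly random $U$ contains a given menu of size at least $r$ with probability at most $(ra/n)^r\le2^{-r}<1/m$, so some $U$ contains none. Split $U$ into groups $V_1,\dots,V_r$ of size $a$.

\paragraph{The behavior.}
Fix an enumeration of $X$. For $B\subseteq U$, let $J(B)$ be the last maximal run of consecutive integers in $\{i:B\cap V_i\ne\emptyset\}$. Define a complete data set by
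\[
c(B)=\begin{cases}\text{the first element of }B\setminus U,&B\not\subseteq U,\\
\text{the first element of }B\cap V_{\min J(B)},&B\subseteq U.\end{cases}
\]
In the two preferences below, each block is ordered by the enumeration.

RSM generates $c$. Let each element of $V_i$ eliminate each element of $V_{i+1}$, for $i<r$, and use the preference $X\setminus U\succ V_r\succ\dots\succ V_1$. Inside $U$, the surviving groups are those that begin a run, and the last of them is chosen.

LA also generates $c$. Let DM consider $B\setminus U$ if this set is nonempty, and $B\cap\bigcup_{i\in J(B)}V_i$ otherwise. Removing an unconsidered alternative does not change the consideration set. Now use the preference $X\setminus U\succ V_1\succ\dots\succ V_r$.

With indices taken modulo $r$,
\begin{equation}\label{eq:never}
B\in\cB\ \text{ and }\ c(B)\in V_{i+1}\quad\Longrightarrow\quad B\cap V_i=\emptyset .
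\end{equation}
For $i<r$ this holds because the chosen group begins a run. If $c(B)\in V_1$ and $B$ meets $V_r$, then $B\subseteq U$ and $B$ meets all $r$ groups, so $B\notin\cB$.

\paragraph{The unranked pairs.}
As $\cF$ is broad, some $F\in\cF$ and $\succ$ generate $c$. Let $t=\lceil a/2\rceil$, and let $v_i$ be the $t$-th best element of $V_i$ under $\succ$. Since $\succ$ is acyclic, $v_{i+1}\succ v_i$ for some $i$. Let $A'$ be the best $t$ elements of $V_{i+1}$, and let $A$ be the worst $a-t+1$ elements of $V_i$. Every element of $A'$ is preferred to every element of $A$. By \eqref{eq:never}, there is therefore no $B\in\cB$ such that $F(B)$ lies in $A\cup A'$ and meets both sets.

Consider two preferences that put $X\setminus(A\cup A')$ on top and agree within each of the three blocks, one with $A$ above $A'$ and the other with $A'$ above $A$. Together with $F$ they generate the same data set on $\cB$. It has at least $|A||A'|=\lfloor(a+1)^2/4\rfloor$ unranked pairs.\qed

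\subsection{Constructing Models}

Digraphs have vertex set $X$ and no loops. Cycles are directed and may have length two. Let $\beta(D)$ be the least number of arcs whose deletion makes $D$ acyclic. A nonempty set $S$ is \textbf{sinkless} in $D$ if each of its elements has an out-neighbor in $S$. Sinkless sets are closed under unions, and each contains a cycle. We use the Chernoff bound in the following form: a sum of independent indicators with mean $\Lambda$ is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$.

A family of menus \textbf{exposes} $D$ at $c$ if $c(B)$ has an out-neighbor in $B$ for every $B$ in the family.

\begin{prop}\label{prop}
Let $n$ be sufficiently large, let $\cC$ be a set of data sets on $\cB$, and let $L\ge0$. Suppose there is a list of at most $2^{n^3}$ subfamilies of $\cB$, each with at least $n^{11}$ menus, such that whenever $c\in\cC$ and $\beta(D)>L$, some listed family exposes $D$ at $c$. Then there is a model $\cF$ with the following properties.
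\begin{enumerate}
\item[(a)] It rationalizes every $c\in\cC$, and whether $F\in\cF$ depends only on the values of $F$ on $\cB$.
\item[(b)] In every data set on $\cB$ that it rationalizes, there are at least $\binom n2-L$ pairs $(x,y)$ such that $x$ is revealed preferred to $y$ and is chosen over $y$ in some menu.
\end{enumerate}
\end{prop}

A family of sinkless sets exposes $D$ at every $c$, and there are at most $2^{n^2}$ digraphs. Taking $\cC$ to be all data sets on $\cB$, we obtain a \emph{universal} model satisfying (a) and (b) whenever
\begin{equation}\label{eq:rich}
\text{every $D$ with $\beta(D)>L$ has at least $n^{11}$ sinkless sets in $\cB$.}
\end{equation}

\begin{proof}
Put $R=n^4$ and $M=4R$.

\emph{Step 1: batches.} Assign each menu of $\cB$ independently and uniformly to one of $R$ batches. The expected number of menus from a given listed family in a given batch is at least $n^7$. Since $2^{n^3}Re^{-n^7/8}<1$, we can fix an assignment in which each batch has at least $n^7/2\ge n^2M$ menus from each listed family.

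Given $c$, the \emph{pool} of $(x,y)$ in a batch is the set of menus of that batch in which $x$ is chosen over $y$. A pool is \emph{large} if it has at least $M$ menus. For $c\in\cC$, let $D_c$ consist of the arcs $(x,y)$ that have a large pool in fewer than $n^2$ batches.

We claim that $\beta(D_c)\le L$. As $D_c$ has fewer than $n^2$ arcs, there is a batch in which none of its arcs has a large pool. That batch has fewer than $n^2M$ menus $B$ in which $c(B)$ has an out-neighbor. So no listed family exposes $D_c$ at $c$, which proves the claim.

Consequently there is a preference $\succ_c$ such that at most $L$ arcs $(x,y)$ of $D_c$ have $x\succ_cy$. Let
\[
E_c=\{(x,y):x\succ_cy,\ (x,y)\notin D_c\},\qquad\text{so that}\quad |E_c|\ge\tbinom n2-L .
\]
Since $|E_c|<n^2$, we can greedily assign distinct batches $\iota_c(e)$ to the pairs $e\in E_c$ so that $e$ has a large pool in batch $\iota_c(e)$.

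\emph{Step 2: words.} A \emph{note} is a triple $(\iota,t,\epsilon)$, where $\iota$ is a partial map from ordered pairs to batches, $t\in\{0,1\}^R$ and $\epsilon\in\{0,1\}$. A \emph{word} consists of a vector in $\{0,1\}^R$ and a note. There are at most $2^{2R+1}(R+1)^{n^2}\le2^{3R}$ words.

For each batch $i$ there is a map $h_i$, from data sets on that batch to words, with the following property. \emph{Starting from any data set in which a pair $(x,y)$ has a large pool, any desired word can be obtained by switching the choice from $x$ to $y$ on a suitable subset of that pool.} Indeed, draw the values of $h_i$ independently and uniformly. For a given data set, pair and word, the property fails with probability at most $(1-2^{-3R})^{2^M}\le\exp(-2^R)$. There are at most $n^{2^n}n^22^{3R}$ such triples, which is less than $\exp(2^R)$. Fix such maps.

\emph{Step 3: reading a data set.} Any data set $z$ on $\cB$ gives, through $h_i$, a word in each batch $i$. Write $b_i^z$ for its vector. For $i<j$, say that $i$ \emph{beats} $j$ if $b_i^z(j)=b_j^z(i)$, and that $j$ beats $i$ otherwise. The \emph{leader} is the batch that beats the most batches, with ties broken by index.

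Let $(\iota,t,\epsilon)$ be the leader's note. Define the \emph{color} of $z$ by $\chi(z)=\epsilon$. Define a set of ordered pairs $W(z)$ as follows. For each $(x,y)$ in the domain of $\iota$, with $i=\iota(x,y)$, include $(x,y)$ if $b_i^z(i)=t(i)$, and include $(y,x)$ otherwise. Both $\chi(z)$ and $W(z)$ depend on $z$ alone.

\emph{Step 4: a filter for each $c\in\cC$.} Form the note
\[
\nu_c=\big(\iota_c,\ (b_i^c(i))_{i\le R},\ 1-\chi(c)\big).
\]
Take $e=(x,y)\in E_c$ and $i=\iota_c(e)$. Define a vector $b'$ by setting $b'(i)=1-b_i^c(i)$ and, for $j\ne i$, choosing $b'(j)$ so that $i$ beats $j$ when $j$ has the vector $b_j^c$. By Step 2, there is a subset $T_e$ of the pool of $e$ in batch $i$ such that switching to $y$ on $T_e$ produces the word $(b',\nu_c)$. The set $T_e$ is nonempty, since the word changes. The sets $T_e$ lie in distinct batches. Define
\[
F_c(B)=\begin{cases}\{x,y\},&B\in T_{(x,y)}\text{ for some }(x,y)\in E_c,\\ \{c(B)\},&\text{for all other }B\in\cB.\end{cases}
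\]

Let $z$ be generated by $F_c$ and an arbitrary preference $\succ$, and let $S=\{(x,y)\in E_c:y\succ x\}$. Then $z$ arises from $c$ by switching on $T_e$ for exactly the pairs $e\in S$. In particular,
\begin{equation}\label{eq:same}
z=c\quad\Longleftrightarrow\quad E_c\subseteq{\succ}.
\end{equation}
If $S\ne\emptyset$, call $z$ a \emph{child} of $c$. In that case each batch in $\iota_c(S)$ beats every batch outside $\iota_c(S)$. The former have at least $R-|S|$ wins and the latter at most $R-|S|-1$. So the leader lies in $\iota_c(S)$ and carries the note $\nu_c$. Moreover, $b_i^z(i)\ne b_i^c(i)$ exactly when $i\in\iota_c(S)$. Hence, for a child,
\begin{equation}\label{eq:child}
\chi(z)\ne\chi(c),\qquad W(z)\subseteq{\succ},\qquad |W(z)|=|E_c| .
\end{equation}

\emph{Step 5: selecting the filters.} Let $\cC_0$ and $\cC_1$ be the color classes of $\cC$. For $Q\subseteq\cC$, let $N(Q)$ be the set of children of members of $Q$. The map
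\[
Q\mapsto\cC_0\setminus N\big(\cC_1\setminus N(Q)\big)
\]
on subsets of $\cC_0$ is monotone, so iterating it from $\emptyset$ reaches a fixed point $Q$. Put $\cK=Q\cup(\cC_1\setminus N(Q))$. Children have the opposite color, so a member of $\cC$ belongs to $\cK$ if and only if it is not a child of a member of $\cK$.

Let $\cF$ consist of all filters that agree on $\cB$ with $F_c$ for some $c\in\cK$. Each member of $\cC$ is in $\cK$ or is a child of a member of $\cK$, so (a) holds.

For (b), let $\cF$ rationalize $z$. If $z\in\cK$, then $z$ is not a child of any member of $\cK$. So only $F_z$ generates it, and $E_z$ is revealed by \eqref{eq:same}. If $z\notin\cK$, then every rationalization generates $z$ as a child, and $W(z)$ is revealed by \eqref{eq:child}. In both cases we have at least $\binom n2-L$ pairs. In each of them, the better alternative is chosen over the worse one on the corresponding nonempty set $T_e$.
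\end{proof}

\subsection{Counting Sinkless Sets}

\begin{lemma}\label{lem:count}
Let $1\le\ell\le n$ and $p=\ell/n$. If $\beta(D)\ge4n^2/\ell^2$, then
\[
\sum_{S\text{ sinkless},\ |S|\le31\ell}p^{|S|}\ \ge\ n^{-4}e^{-250\ell}.
\]
\end{lemma}

\begin{proof}
Write $e(A,A')$ for the number of arcs from $A$ to $A'$.

\emph{Step 1: an expanding subgraph.} Choose a nonempty $V\subseteq X$ that maximizes $\gamma=\beta(D[V])/|V|^{3/2}$, and put $v=|V|$. Then $\gamma\ge4\sqrt n/\ell^2$ and $v\ge2$. Let $A\subseteq V$ have size $a\le v/2$. Deleting all arcs from $A$ to $V\setminus A$ destroys every cycle of $D[V]$ that meets both sets. Therefore
\begin{equation}\label{eq:expand}
e(A,V\setminus A)\ge\gamma\big(v^{3/2}-a^{3/2}-(v-a)^{3/2}\big)\ge\gamma a\sqrt v\,(1-2^{-1/2})\ge\mu a,
\end{equation}
where $\mu=\sqrt{nv}/\ell^2$. The same bound holds for $e(V\setminus A,A)$. From now on we work inside $V$.

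\emph{Step 2: one phase of growth.} Let $A_0$ have size $a$, with $\mu\le a\le v/2$. Put
\[
u=\sqrt{a/\mu}\in[1,\ell],\qquad t=\lceil u\rceil,\qquad\theta=\frac{t\mu a}{4v}.
\]
For $0\le i<2t$, obtain $A_{i+1}$ from $A_i$ by adding every $w\notin A_i$ with
\begin{equation}\label{eq:join}
\sum_{h=0}^ie(A_h,\{w\})\ge\theta .
\end{equation}
We claim that $|A_{2t}|>\min\{2a,v/2\}$. Suppose not. Let $n_i=|A_i\setminus A_{i-1}|$ and $f_i=e(A_i,V\setminus A_{i+1})$. Then $\sum_{i=1}^{2t}n_i\le a$. Also $\sum_{i<2t}f_i<\theta v$, since by \eqref{eq:join} the arcs into any one vertex contribute less than $\theta$.

An arc that leaves $A_i$ starts in $A_{i-1}$, or ends outside $A_{i+1}$, or goes from $A_i\setminus A_{i-1}$ to $A_{i+1}\setminus A_i$. So \eqref{eq:expand} gives $\mu a\le n_in_{i+1}+f_{i-1}+f_i$, and hence
\[
\sqrt{\mu a}\le\tfrac12(n_i+n_{i+1})+\sqrt{f_{i-1}+f_i}.
\]
Summing over the $t$ odd indices $i<2t$ and using Cauchy--Schwarz,
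\[
t\sqrt{\mu a}<\tfrac a2+\sqrt{t\theta v}=\tfrac{u+t}2\sqrt{\mu a}.
\]
This contradicts $u\le t$ and proves the claim.

\emph{Step 3: counting paths.} Start from a root vertex and, in a first step, add its out-neighbors. There are at least $\mu$ of them by \eqref{eq:expand}. Then run successive phases, each starting from the whole set reached so far, until more than $v/2$ vertices have been reached. Call a path \emph{rising} if it starts at the root and its vertices were added at strictly increasing steps. A rising path is determined by its vertex set. Let $\omega(w)$ be the sum of $p^{|P|}$ over the vertex sets $P$ of rising paths that end at $w$. The root and its out-neighbors have $\omega\ge p^2$.

Consider a phase in which $\omega\ge\omega_0$ on $A_0$. Put $\eta=(u/(2\ell))^3\le1/8$. Since $a=u^2\mu$ and $\mu^2=nv/\ell^4$, we have $p\theta\ge u^3/(4\ell^3)=2\eta$. We show by induction that $\omega\ge\eta^i\omega_0$ on $A_i$. If $w\in A_{i+1}\setminus A_i$, then by \eqref{eq:join} it has at least $\theta2^{-(i+1-h)}$ in-neighbors in $A_h$, for some $h\le i$. Extending the rising paths that end at these in-neighbors gives
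\[
\omega(w)\ge p\theta\,2^{-(i+1-h)}\eta^h\omega_0\ge\eta^{i+1}\omega_0 .
\]

A phase has $2t\le4u$ steps. From one phase to the next, $u$ grows by a factor of at least $\sqrt2$, and it never exceeds $\ell$. Summing over phases, $\sum u\le3.5\ell$ and $\sum\sqrt u\le6.3\sqrt\ell$. So there are at most $15\ell$ steps in all. Using $\ln x\le\sqrt x$,
\[
\sum4u\ln(1/\eta)=12\sum u\ln(2\ell/u)\le12\sqrt{2\ell}\sum\sqrt u\le107\ell .
\]
Thus more than $v/2$ vertices have $\omega\ge p^2e^{-107\ell}$.

\emph{Step 4: closing the paths.} Take an arc $(y,x)$ in $V$. Apply Step 3 with root $x$, and apply it to the reversed digraph with root $y$. Some vertex $w$ is reached both times. A path from $x$ to $w$, a path from $w$ to $y$ and the arc $(y,x)$ form a closed walk, whose vertex set $S$ is sinkless. For the paths counted in Step 3 we have $|S|\le30\ell+1\le31\ell$. Each $S$ arises from at most $3^{31\ell}$ pairs of these paths, and $p^{|S|}$ is at least the product of their weights. The required sum is therefore at least $p^4e^{-214\ell}3^{-31\ell}\ge n^{-4}e^{-250\ell}$.
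\end{proof}

From here on, let $g=\lceil12\log n\rceil+1$, so that $2^g-1\ge n^{12}$.

\begin{lemma}\label{lem:short}
Let $0<s\le n$, and suppose $D$ has fewer than $n^{12}$ sinkless sets of size at most $s$. Then all cycles of length at most $s/50$ can be destroyed by deleting at most $sn^{5/4}$ arcs. If $s\ge2g$, they can also be destroyed by deleting at most $2g^3n/s$ arcs.
\end{lemma}

\begin{proof}
Call a cycle \emph{short} if its length is at most $s/50$. Repeatedly remove the vertices of a shortest remaining cycle, as long as it is short. This gives disjoint short cycles $C_1,\dots,C_t$, and every short cycle of $D$ meets one of them.

A union of $50$ of these cycles is sinkless and has size at most $s$. If $t\ge50$, then $(t/50)^{50}\le\binom t{50}<n^{12}$. So $t\le50n^{1/4}$ in any case. Deleting all arcs into the vertices of the $C_i$ gives the first bound.

Now let $s\ge2g$. Any $g$ of the $C_i$ have total length more than $s$, since otherwise their unions give $2^g-1$ sinkless sets of size at most $s$. Hence $t\le g(n/s+1)\le2gn/s$.

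For any short cycle, fewer than $g$ outside vertices send an arc into it. Otherwise, adding the subsets of $g$ such vertices gives $2^g$ sinkless sets of size at most $s$. A shortest cycle through a vertex contains exactly one of its in-neighbors. So every vertex on a short cycle has in-degree at most $g$.

Let $H$ contain, for each $i$, one vertex of $C_i$ and all vertices outside $C_i$ that send an arc into it. Then $|H|\le tg$. A cycle that meets $C_i$ either enters it from outside or, by the minimality of $C_i$, has the same vertices as $C_i$. So $H$ meets every short cycle. Delete the arcs into those vertices of $H$ that lie on short cycles. There are at most $tg^2\le2g^3n/s$ of them.
\end{proof}

\begin{lemma}\label{lem:all}
If $D$ has fewer than $n^{12}$ sinkless sets, then $\beta(D)\le4g^2$.
\end{lemma}

\begin{proof}
Restrict $D$ to the set $V$ of vertices that lie on cycles, which we may assume nonempty. As in the previous proof, now with no limit on size, every in-degree is at most $g$, and any family of disjoint cycles has fewer than $g$ members.

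Choose an out-neighbor $f(x)\in V$ for each $x\in V$ so that the image $f(V)$ is as small as possible. Let $Q=V\setminus f(V)$. Removing any subset of $Q$ from $V$ leaves a sinkless set, so $|Q|<g$. Let $H$ be the set of $x$ such that $f(x)$ has at least two preimages. Since $|Q|=\sum_{y\in f(V)}(|f^{-1}(y)|-1)$, we have $|H|\le2|Q|$.

If $(x,y)$ is an arc with $x\notin H$ and $y\notin Q$, then $y=f(x)$. Otherwise, resetting $f(x)$ to $y$ would shrink the image. So every cycle that avoids $Q\cup H$ is a cycle of $f$. These cycles are disjoint, so there are fewer than $g$ of them. Add one vertex from each to $Q\cup H$. The resulting set has fewer than $4g$ vertices and meets every cycle. Deleting the arcs into its vertices proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\ell=10^{-5}\kappa$ and $p=\ell/n$. If $\ell<1$, or if $n$ is below any fixed constant, the model of all filters satisfies the bound for a large enough $C$. So assume that $\ell\ge1$ and that $n$ is large. Note that $e^{250\ell}\le m^{1/200}$ and $31\ell\le k/50$.

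Include each menu $S$ of size at most $k$ in $\cB$ independently, with probability
\[
q(S)=\min\{1,\sqrt m\,p^{|S|}\}.
\]
Let $\Lambda(D)$ be the expected number of sinkless sets of $D$ in $\cB$. Define
\[
s=\min\left\{k,\frac{\log m}{2\log(1/p)}\right\}.
\]
Then $\kappa/(2\log n)\le s\le\kappa$, and $q(S)=1$ whenever $|S|\le s$.

Suppose that $\Lambda(D)<n^{12}$. Then Lemma \ref{lem:short} applies. If $\kappa\le n^{1/4}$, its first bound is at most $n^{3/2}\le n^2/\kappa^2$. If $\kappa>n^{1/4}$, then $s\ge2g$ and its second bound is at most $4g^3n\log n/\kappa$. So by deleting at most
\[
L_0=n^2/\kappa^2+4g^3n\log n/\kappa
\]
arcs we obtain a digraph $D'$ with no cycle of length at most $s/50$.

We claim that $\beta(D')<4n^2/\ell^2$. If not, apply Lemma \ref{lem:count} to $D'$. Each set $S$ in the resulting sum contains a cycle of $D'$, so $s/50<|S|\le31\ell\le k/50$. In particular $s<k$, which gives $p^s=m^{-1/2}$. Thus $p^{|S|}\le m^{-1/100}$, and therefore $q(S)\ge m^{1/100}p^{|S|}$. These sets are also sinkless in $D$, so
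\[
\Lambda(D)\ge m^{1/100}n^{-4}e^{-250\ell}\ge m^{1/200}n^{-4}\ge n^{12}.
\]
This contradiction proves the claim.

It follows that every $D$ with $\beta(D)>L:=L_0+4n^2/\ell^2$ has $\Lambda(D)\ge n^{12}$. By the Chernoff bound, \eqref{eq:rich} fails with probability at most $2^{n^2}e^{-n^{12}/8}<1/2$. The expected number of menus is at most $\sqrt m(1+p)^n\le\sqrt m\,e^\ell\le m/2$, so $|\cB|>m$ with probability at most $1/2$. Hence some $(m,k)$-design satisfies \eqref{eq:rich}. Proposition \ref{prop} gives a universal model with loss at most $L=O(n^2/\kappa^2+n\log^4n/\kappa)$.

If $\kappa\le n/\log^4n$, the second term is at most the first. Also $n/\kappa\ge6$ in that case, so Theorem \ref{thm:lower} gives a lower bound of the same order.\qed

\subsection{Proof of Theorem \ref{thm:trsm}}

For a complete data set $c$, define its \textbf{picking order} $x_1,\dots,x_n$ by $X_1=X$, $x_i=c(X_i)$ and $X_{i+1}=X_i\setminus\{x_i\}$, with $x_n$ the last remaining alternative.

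Let TRSM generate $c$ from $\succ_0$ and $\succ$, and fix $i<n$. By transitivity, each $w\in X_i$ is equal to or dominated by some $\succ_0$-maximal element $d(w)$ of $X_i$. Note that $d(x_i)=x_i$. If $x_i\in T\subseteq X_i$, the maximal elements of $T\cup d(T)$ are exactly those of $d(T)$. They include $x_i$ and are all considered in $X_i$. So $x_i$ is chosen from $T\cup d(T)$.

Let $y\in X_{i+1}$, and let $T$ consist of $x_i$, $y$ and any $j$ further elements of $X_i$. The menu $T\cup d(T)$ has size at most $2j+3$, and it arises from at most $2^{2j+3}$ sets $T$. Put $a=32j\,n^{11/j}$. If $|X_i|\ge a+2$, the number of menus of $\cB$ in which $x_i$ is chosen over $y$ is at least
\[
2^{-(2j+3)}\binom{|X_i|-2}{j}\ge2^{-(2j+3)}(a/j)^j\ge n^{11}.
\]
List this family of menus for every such $c$, $i$ and $y$. The list has at most $2^{n^2}n!\,n^2\le2^{n^3}$ entries.

Let $L=(a+2)^2$, and suppose $\beta(D)>L$. Then $D$ has more than $L$ arcs $(x_i,y)$ with $y\in X_{i+1}$, since deleting these arcs leaves it acyclic. At most $L$ of them have $|X_i|<a+2$. Any other such arc has a listed family, and that family exposes $D$ at $c$.

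Apply Proposition \ref{prop}, with $\cC$ the restrictions to $\cB$ of the complete TRSM data sets. The resulting model has loss at most $L$. It explains TRSM because its filters are unrestricted outside $\cB$.\qed

\subsection{Proof of Theorem \ref{thm:complete}}

\emph{Part (i).} For $n$ below any fixed constant, the model of all filters suffices. So let $n$ be large, write $X=\{1,\dots,n\}$, and let $\cB'$ contain all menus except the sets $\{i,\dots,n\}$ for $i<n$. By Lemma \ref{lem:all}, and since $n^{12}-n\ge n^{11}$, the design $\cB'$ satisfies \eqref{eq:rich} with $L=4g^2$.

Take the model that Proposition \ref{prop} gives for $\cB'$, and keep only its filters with $F(\{i,\dots,n\})=\{i\}$ for all $i<n$. By (a), the resulting model $\cF_0$ rationalizes exactly the complete data sets with picking order $1,\dots,n$. It retains property (b).

Let $\cF$ consist of the identity filter and all relabelings of the filters in $\cF_0$. This model is neutral. Each complete data set has a unique picking order, so exactly one relabeled copy of $\cF_0$ rationalizes it. In particular, $\cF$ is universal. That copy reveals at least $\binom n2-4g^2$ pairs $(x,y)$ in which $x$ is chosen over $y$. Any preference that generates the data set with the identity filter contains these pairs too. So they are revealed by $\cF$, and the loss is at most $4g^2=O(\log^2n)$.

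\emph{Part (ii).} Let $Y=\{x,y,z\}\subseteq X$, and fix an order on $X\setminus Y$. Extend $c_1$ and $c_2$ of Table \ref{tab} by choosing the best element outside $Y$ whenever one is available. TRSM generates both extensions, with $X\setminus Y$ placed at the top of the preference.

Suppose $\cF$ explains TRSM and has zero loss, and let $F\in\cF$ generate the extension of $c_1$. As in Section 4, each pair in $Y$ equals $F(B)$ for some menu $B$. Then $c_1(B)\in Y$, which forces $B\subseteq Y$. The argument of Section 4 now shows that $F$ agrees with $F_1$ on the menus inside $Y$. Likewise, a filter $F'\in\cF$ that generates the extension of $c_2$ agrees with $F_2$ on those menus.

Every pair of alternatives is a consideration set of $F$. So the preference that generates $c_1$ with $F$ ranks one alternative above another only if it is chosen over it somewhere. It therefore ranks $X\setminus Y$ in the fixed order, above $Y$. The same holds for $F'$. Reordering $Y$ at the bottom of either preference leaves the choices from menus $B\not\subseteq Y$ unchanged. By the last two rows of Table \ref{tab}, $F$ with $y\succ x\succ z$ and $F'$ with $x\succ y\succ z$ then generate the same complete data set. The pair $\{x,y\}$ is unranked on it, a contradiction.\qed

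\end{document}
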